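\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand\cN{\mathcal N}
\newcommand\cD{\mathcal D}
\newcommand\cB{\mathcal B}
\newcommand\cE{\mathcal E}
\newcommand\cL{\mathcal L}
\newcommand\cO{\mathcal O}
\newcommand\bbR{\mathbb R}
\newcommand\bbP{\mathbb P}
\newcommand\bbE{\mathbb E}
\newcommand\tr{\operatorname{tr}}
\newcommand\TV{\mathrm{TV}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\title{Upper and Lower Bounds for the Finite-Width Approximation\\ of Hierarchical Trace-Class ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
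Sampling the weights of a trace-class neural network (TNN) requires a finite-width approximation. Existing multilevel methods keep the first $n$ nodes of each layer, with a bias bound of order $n^{-(s-1/2)}$, where $s>1/2$ is the decay exponent. We ask how small the error becomes when the variances of the $n$ nodes are retuned. The setting is scalar ReLU regression with Gaussian noise at fixed, distinct inputs. With a log-normal hyperprior on the weight and bias scales, and affinely dependent training inputs, the smallest posterior bias obtainable by rescaling nodes is $\exp(-\Theta(\log^2n))$ at every depth. With a compactly supported hyperprior and one hidden layer, the smallest total variation error in the joint law of hyperparameters, responses and prediction is $\exp(-\Theta(n^{s/(s+1)}\log n))$. Here the lower bound covers all priors with independent centred Gaussian weights and biases. For node rescaling, the same rate holds up to the logarithm with two hidden layers and $s>3/2$. The main tool is a new equal-weight quadrature theorem: the least number of reals whose first $p$ power sums are $\zeta(2s),\dots,\zeta(2ps)$ has order $p^{1+1/s}$. Under either hyperprior, once the variances are tabulated, a single-level sampler attains mean-square error $\cO(\varepsilon^2)$ for bounded quantities of interest at cost $\varepsilon^{-2-o(1)}$, for every $s>1/2$.
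\end{abstract}

\section{Introduction}

This work concerns the number of hidden nodes needed for hierarchical Bayesian inference with an infinitely wide neural network. Given data $\cD$, the parameters $\theta$ and hyperparameters $\mu$ have the posterior
$$
\pi(d\theta,d\mu\,|\,\cD)\propto \cL(\theta)\,\bar\pi(d\theta|\mu)\,\pi_0(d\mu),
$$
where $\cL$ is the likelihood and $\pi_0$ the hyperprior. We take $\bar\pi$ to be the trace-class neural network (TNN) prior of Sell and Singh \cite{SS}, under which the variances attached to node $j$ carry a factor $j^{-s}$.

Chada, Jasra, Law and Singh \cite{CJLS} approximate this model by deleting all but $n$ nodes per layer. Chada, Cotter, Law and Liang \cite{CCLL} do the same in the hierarchical setting, with a log-normal $\pi_0$. The resulting bias bound is $\cO(n^{-\alpha})$ with $\alpha=s-1/2$. If one network evaluation costs $n^\gamma$, this leads to a cost bound of $\cO(\varepsilon^{-2-\gamma/\alpha})$ for particle marginal Metropolis--Hastings (PMMH) at mean-square error (MSE) $\varepsilon^2$. The multilevel method of \cite{CCLL} lowers it to $\cO(\varepsilon^{-2})$ when $2s-1>\gamma$. For densely connected hidden layers this requires $s>3/2$.

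Truncation is only one prior on networks of width $n$. We study the best choice of variances, which does not change the cost of evaluating the network. To our knowledge, neither a superpolynomial rate nor a lower bound over all choices of variances was known for this problem.

Several related approximations have been analysed. For exchangeable Gaussian weights, the total variation distance to the Gaussian limit has optimal order $1/n$ \cite{FHMNP}, and signed Edgeworth corrections reach any fixed power of $1/n$ \cite{Celli}. Edgeworth corrections for the tail of an infinite weighted sum are given in \cite{VT}. Closest in spirit are \cite{HK,Clark}, where Gaussian quadrature is used to match many cumulants of an infinitely divisible law. Matching power sums to control total variation is also the idea behind \cite{DP}.

Gaussian quadrature does not produce a network, because its weights would have to be numbers of nodes. What we need is quadrature with equal weights. That subject goes back to Bernstein \cite{Bern}, and sharp node counts are known for doubling weight functions \cite{Kane,GP} and on spheres \cite{BRV}. These results do not cover our measure $\sum_j\delta_{j^{-2s}}$, which is atomic and has infinite mass. We borrow two ideas from them: lower bounds come from a localized test polynomial, and upper bounds come from a sampling inequality.

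\subsection{Contributions}

All statements about networks concern the ReLU regression model of Section \ref{sec:model}, with the data fixed and $n\to\infty$.
\begin{itemize}
\item \textbf{Construction.} Order $p^{1+1/s}$ numbers are necessary and sufficient to reproduce the first $p$ power sums of $(j^{-2s})_{j\ge1}$ (Theorem \ref{thm:sums}). We use these numbers to rescale the nodes.
\item \textbf{Log-normal hyperpriors.} At every depth, the best rescaling has posterior bias $\exp(-\Theta(\log^2n))$, provided the training inputs are affinely dependent (Theorem \ref{thm:logn}).
\item \textbf{Compactly supported hyperpriors.} With one hidden layer, the best error in the joint law is $\exp(-\Theta(n^{s/(s+1)}\log n))$, even among all independent centred Gaussian priors (Theorem \ref{thm:shallow}). For deeper networks the best rescaling has a stretched-exponential error. Its exponent is again $s/(s+1)$ for two hidden layers and $s>3/2$ (Theorem \ref{thm:deep}).
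\item \textbf{Computational cost.} With precomputed variances and bounded quantities of interest, a single level suffices for cost $\varepsilon^{-2-o(1)}$ at every $s>1/2$ (Corollary \ref{cor:cost}).
\end{itemize}

\subsection{Outline}

Section \ref{sec:model} defines the priors and the error criteria. Section \ref{sec:method} introduces the retuned variances, Section \ref{sec:theory} states the main results, and Section \ref{sec:conc} concludes. Supporting results are in Appendix \ref{app:support}, the proofs of the theorems in Appendix \ref{app:proofs}, and open questions in Appendix \ref{app:future}.

\section{Model Formulation}\label{sec:model}

Fix $s>1/2$ and distinct inputs $x_0,x_1,\dots,x_N\in\bbR^{n_0}$, of which $x_0$ is the test input, and put $r=N+1$. The network has depth $D\ge2$, with $H=D-1$ hidden layers and a scalar output:
$$
g_1(x)=A_1x+b_1,\qquad g_d(x)=A_d\,(g_{d-1}(x))_++b_d,\qquad g=g_D .
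$$
Positive parts are taken coordinatewise. The responses are $Y_i=g(x_i)+\epsilon_i$ for $1\le i\le N$, with independent $\epsilon_i\sim\cN(0,\tau^2)$ and $\tau>0$. Their observed value is $y\in\bbR^N$. The hyperparameter is $\mu=(\sigma_A,\sigma_b)\in(0,\infty)^2$.

\subsection{Trace-class priors and variance profiles}

A \emph{profile of width $n$} is a vector $\lambda\in[0,1]^n$. Given $\mu$, it defines independent weights and biases
\begin{equation}\label{eq:prior}
\begin{gathered}
A_{ij,1}\sim\cN(0,\sigma_A^2\sqrt{\lambda_i}),\quad
A_{ij,d}\sim\cN(0,\sigma_A^2\sqrt{\lambda_i\lambda_j})\ \ (1<d<D),\quad
A_{1j,D}\sim\cN(0,\sigma_A^2\sqrt{\lambda_j}),\\
b_{i,d}\sim\cN(0,\sigma_b^2\sqrt{\lambda_i})\ \ (d<D),\qquad b_D\sim\cN(0,\sigma_b^2).
\end{gathered}
\end{equation}
The TNN prior of \cite{CCLL} corresponds to the infinite sequence $\lambda^\star_j=j^{-2s}$, and truncation to its first $n$ terms. A star will mark objects belonging to the infinite model. Appending zeros to a profile does not change the law of $g$.

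Let $J$ be the $r\times r$ matrix of ones. Given the earlier layers, the values of node $j$ of layer $d$ at the $r$ inputs form a Gaussian vector, which we write as $\lambda_j^{1/4}G_{j,d}$. Homogeneity of the ReLU gives the recursion
\begin{equation}\label{eq:kernel}
K_0=\sigma_b^2J+\sigma_A^2(x_i\cdot x_k)_{i,k},\qquad
K_d=\sigma_b^2J+\sigma_A^2\sum_j\lambda_jU_{j,d}U_{j,d}^\top,\qquad U_{j,d}=(G_{j,d})_+,
\end{equation}
where the $G_{j,d}$ are conditionally i.i.d.\ $\cN(0,K_{d-1})$. Given $K_H$, the vector $(g(x_i))_{i=0}^N$ has law $\cN(0,K_H)$.

\subsection{Error criteria}

Let $\pi_\lambda$ be the posterior law of $(\mu,g(x_0))$ given $Y=y$. Let $P_{\lambda,\mu}$ be the law of $(g(x_0),Y)$ given $\mu$. Define
$$
\cB(\lambda)=\|\pi_\lambda-\pi_\star\|_\TV,\qquad
\cE(\lambda)=\int\|P_{\lambda,\mu}-P_{\star,\mu}\|_\TV\,\pi_0(d\mu).
$$
The \emph{posterior bias} $\cB$ is the largest bias of a quantity of interest $\varphi(\mu,g(x_0))\in[0,1]$ at the observed data. The \emph{model error} $\cE$ is the total variation distance between the two joint laws of $(\mu,g(x_0),Y)$.

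Upper bounds pass from $\cE$ to $\cB$ as follows. Write $\phi(\cdot\,;\Sigma)$ for the $\cN(0,\Sigma)$ density. Let $Y'$ and $\cE'$ be the responses and model error for noise variance $\tau^2/2$. The unnormalized posterior expectation of $\varphi$ equals $\bbE[\varphi\,\phi(y-Y';\tau^2I/2)]$, whose integrand is bounded. Taking $\varphi=1$ gives the evidence $Z_\lambda$, and $Z_\star>0$. Hence
\begin{equation}\label{eq:transfer}
\cE(\lambda)\le\cE'(\lambda),\qquad |Z_\lambda-Z_\star|+\cB(\lambda)\le C\,\cE'(\lambda).
\end{equation}
It therefore suffices to prove our upper bounds for $\cE$, with $\tau$ arbitrary.

Constants $c,C>0$ may change from line to line. They may depend on $s,D,\tau,\pi_0$ and the data, but not on the width, the profile or $\mu$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\succeq$ is the semidefinite order.

\section{Retuning the Node Variances}\label{sec:method}

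Given $K_{d-1}$, each joint cumulant of order $k$ of the sum in \eqref{eq:kernel} is $\sum_j\lambda_j^k$ times the corresponding cumulant of a single node. This suggests choosing $\lambda$ so that
\begin{equation}\label{eq:match}
\sum_{j=1}^n\lambda_j^k=\zeta(2sk),\qquad k=1,\dots,p .
\end{equation}
These equations involve neither the data nor $\mu$, so one solution serves an entire PMMH run.

\begin{theorem}\label{thm:sums}
For each $s>1/2$ there are $c_0>0$ and an integer $C_0\ge2$, depending only on $s$, with the following properties.
\begin{enumerate}
\item[(i)] For all integers $p\ge1$ and $m\ge C_0p$, the system \eqref{eq:match} has a solution with $m<n\le C_0mp^{1/s}$ such that
$$
\lambda_j=j^{-2s}\quad(j\le m),\qquad 0\le\lambda_j\le2m^{-2s}\quad(j>m).
$$
\item[(ii)] If $p\ge C_0$ and $n\le c_0p^{1+1/s}$, then all real $\lambda_1,\dots,\lambda_n$ satisfy
$$
\max_{2\le k\le8p}\Big|\sum_{j=1}^n\lambda_j^k-\zeta(2sk)\Big|\ge p^{-C_0p}.
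$$
\end{enumerate}
In particular, the least $n$ for which \eqref{eq:match} has a real solution is of order $p^{1+1/s}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sums}.
\end{proof}

We call a solution as in (i) a \emph{$(p,m)$-profile}. It is obtained from the truncated profile by moving the entries after the $m$th continuously until they absorb the deleted tail.

The exponent has a simple explanation. A polynomial of degree $\cO(p)$ can vanish at the $p$ largest atoms and resolve the remaining interval $[0,p^{-2s}]$ down to the scale $p^{-2s-2}$ near zero. There are about $p^{1+1/s}$ atoms above that scale.

\begin{rem}
By Newton's identities, $p^{1+1/s}$ is also the order of the least degree of a real-rooted polynomial whose Taylor coefficients agree with those of $\prod_j(1-z/j^{2s})$ up to order $p$. For $\sin(\pi\sqrt z)/(\pi\sqrt z)$ this order is $p^2$.
\end{rem}

\section{Theoretical results}\label{sec:theory}

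Set
$$
\kappa=\frac{s}{s+1},\qquad \omega=2+\frac{(4s+1)D}{2s-1}.
$$
Each theorem below holds for all sufficiently large $n$.

\subsection{Main results}

We begin with the hyperprior used in \cite{CCLL}.

\begin{theorem}\label{thm:logn}
Let $D\ge2$, and let $(\log\sigma_A,\log\sigma_b)$ be a nondegenerate Gaussian vector under $\pi_0$.
\begin{enumerate}
\item[(i)] Some profile of width $n$, depending only on $(n,s,D)$, has $\cB(\lambda),\cE(\lambda)\le e^{-c\log^2n}$.
\item[(ii)] If $x_1,\dots,x_N$ are affinely dependent, as they are whenever $N\ge n_0+2$, then every profile of width $n$ has $\cB(\lambda),\cE(\lambda)\ge e^{-C\log^2n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:logn}.
\end{proof}

The lower bound comes from the tail of the hyperprior. When $\sigma_b/\sigma_A$ is a large power of $n$, the finite network is usually affine on the inputs, while the infinite one is not. Without that tail the error is much smaller.

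\begin{theorem}\label{thm:shallow}
Let $D=2$, and let $\pi_0$ have compact support in $(0,\infty)^2$.
\begin{enumerate}
\item[(i)] Some profile of width $n$, depending only on $(n,s)$, has $\cB(\lambda),\cE(\lambda)\le e^{-cn^\kappa\log n}$.
\item[(ii)] Replace \eqref{eq:prior} by any prior on networks of width $n$ whose weights and biases are, given $\mu$, independent centred Gaussians. Their variances may be arbitrary measurable functions of $\mu$ and the inputs. Then $\cE\ge e^{-Cn^\kappa\log n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:shallow}.
\end{proof}

\begin{theorem}\label{thm:deep}
Let $D\ge3$, and let $\pi_0$ have compact support in $(0,\infty)^2$.
\begin{enumerate}
\item[(i)] Some profile of width $n$, depending only on $(n,s,D)$, has $\cB(\lambda),\cE(\lambda)\le e^{-cn^{1/\omega}}$.
\item[(ii)] If $D=3$ and $s>3/2$, some profile of width $n$ has $\cB(\lambda),\cE(\lambda)\le e^{-cn^\kappa}$.
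\item[(iii)] Every profile of width $n$ has $\cE(\lambda)\ge e^{-Cn^\kappa\log n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:deep}.
\end{proof}

The regression architecture of \cite{CCLL} has $D=3$ and $s=2$. With a compactly supported hyperprior, its optimal exponent is therefore $2/3$. Note that the lower bounds in Theorems \ref{thm:shallow} and \ref{thm:deep} concern $\cE$, which integrates over the responses. We do not assert them for $\cB$ at each fixed $y$.

\subsection{Consequences for computational cost}

\begin{cor}\label{cor:cost}
Let $D\ge2$, $s>1/2$, and let $\varphi(\mu,g(x_0))$ be bounded and measurable. With a precomputed profile, single-level PMMH estimates $\pi_\star(\varphi)$ with MSE $\cO(\varepsilon^2)$ at cost
$$
\cO\big(\varepsilon^{-2}e^{C\sqrt{\log(1/\varepsilon)}}\big)\quad\text{or}\quad
\cO\big(\varepsilon^{-2}\log^{2\omega}(1/\varepsilon)\big),
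$$
for log-normal or compactly supported $\pi_0$ respectively. Draws from $\pi_0$ and $\cN(0,1)$ count as unit cost.
\end{cor}
\begin{proof}
See Appendix \ref{app:cost}.
\end{proof}

Where the multilevel theorem of \cite{CCLL} applies, its cost bound is smaller than this by only a subpolynomial factor. The corollary needs no relation between $s$ and $\gamma$.

\section{Conclusion}\label{sec:conc}

For ReLU regression, retuning the node variances replaces the polynomial bias bound for TNN truncation by a superpolynomial one. We identified two limits to this gain. Equal-weight quadrature imposes the exponent $s/(s+1)$, and the tail of a log-normal hyperprior restricts node rescaling to $\exp(-\Theta(\log^2n))$. The results are asymptotic in the width, and for deep networks our constants grow quickly with $N$. We make no claim about the gain at moderate widths.

\appendix

\section{Supporting results}\label{app:support}

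\subsection{A sampling inequality}

The following is an elementary version, for irregular grids, of the interior bounds in \cite{Rakh}.

\begin{lem}\label{lem:sample}
Let $q\ge1$ be an integer. Suppose every point of $[-1,1]$ is within $1/(50q)$ of a finite set $\mathcal V\subset[-1,1]$. If a real polynomial $R$ of degree at most $q$ satisfies $|R|\le1$ on $\mathcal V$, then $(1-u^2)^{9q}|R(u)|\le2$ on $[-1,1]$.
\end{lem}
\begin{proof}
For $0\le i\le q$ choose $t_i\in\mathcal V$ within $1/(50q)$ of $-1+2i/q$. Then $|t_i-t_k|\ge|i-k|/q$, and Lagrange interpolation gives
$$
\max_{[-1,1]}|R|\le\sum_{i=0}^q\frac{(2q)^q}{i!\,(q-i)!}\le(4e)^q .
$$
Put $S=(1-u^2)^{9q}R$. Since $4e(3/4)^9<1$, we have $|S|\le1$ for $1/2\le|u|\le1$. So if $M=\max_{[-1,1]}|S|$ exceeds $1$, it is attained in $(-1/2,1/2)$. Bernstein's inequality gives $|S'(u)|\le19qM/\sqrt{1-u^2}\le25qM$ for $|u|\le3/5$. Comparison with a nearest point of $\mathcal V$ yields $M\le1+M/2$.
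\end{proof}

\subsection{Replacing the tail of one layer}

We call a function $F$ of $r\times r$ matrices $K\succeq0$ an \emph{$\ell$-sample functional} if $F(K)=\bbE\,\Phi(G_1,\dots,G_\ell)$. Here the $G_i$ are i.i.d.\ $\cN(0,K)$, and $\Phi$ is a fixed measurable function with $|\Phi|\le1$.

\begin{lem}\label{lem:taylor}
Let $F$ be an $\ell$-sample functional, let $K\succeq\delta I$ with $\delta>0$, and let $0<\rho\le1/2$. Denote by $F^{[k]}$ the homogeneous term of degree $k$ in the Taylor series of $F$ at $K$. For symmetric $\Delta$, put $t=\|\Delta\|/(\rho\delta)$. Then $|F^{[k]}(\Delta)|\le e^{\ell\rho^2}t^k$. If also $K+\Delta\succeq0$, then
$$
\Big|F(K+\Delta)-\sum_{k=0}^pF^{[k]}(\Delta)\Big|\le3e^{\ell\rho^2}(2t)^{p+1}.
$$
\end{lem}
\begin{proof}
The eigenvalues $e_i$ of $K^{-1/2}\Delta K^{-1/2}$ satisfy $\sum_ie_i^2\le\|\Delta\|^2/\delta^2$. After a linear change of variables, $F(K+z\Delta)$ is the integral of a fixed function bounded by $1$ against a product of scalar Gaussian densities. Each variance $1+ze_i$ occurs $\ell$ times. For complex $w$ with $|w-1|\le1/2$,
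$$
\int_\bbR|\phi(u;w)|\,du=\Big(\frac{|w|}{\operatorname{Re}w}\Big)^{1/2}\le(1+4|w-1|^2)^{1/4}\le e^{|w-1|^2}.
$$
Thus $z\mapsto F(K+z\Delta)$ extends holomorphically to $|z|\le1/t$, with modulus at most $e^{\ell\rho^2}$. Cauchy's estimate gives the first claim.

For $t\le1/2$, summing the tail of the series gives the second. For $t>1/2$, bound the left side by $1+e^{\ell\rho^2}\sum_{k\le p}t^k$ and use $t^k\le2^{-k}(2t)^{p+1}$.
\end{proof}

\begin{lem}\label{lem:replace}
Let $\lambda$ be a $(p,m)$-profile and $F$ an $\ell$-sample functional. Fix $M\succeq\delta I$ with $\delta>0$, and $K'\succeq0$. Let $U_j$ be the positive parts of i.i.d.\ $\cN(0,K')$ vectors. Put $T=\sigma_A^2\sum_{j>m}\lambda_jU_jU_j^\top$, and define $T_\star$ in the same way from $\lambda^\star$. Then
$$
|\bbE F(M+T)-\bbE F(M+T_\star)|\le
\Big(C_s\,\frac{\sigma_A^2\tr K'}{\delta}\,\sqrt{\ell+p}\;m^{1/2-2s}\Big)^{p+1},
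$$
where $C_s$ depends only on $s$.
\end{lem}
\begin{proof}
The two tails have the same first $p$ power sums. Hence the entries of $T$ and $T_\star$ have the same joint cumulants, and so the same joint moments, up to order $p$. Expand $F$ at $M+\bbE T=M+\bbE T_\star\succeq\delta I$, using Lemma \ref{lem:taylor} with $\rho=\frac12\sqrt{p/(\ell+p)}$. The expected Taylor polynomials cancel, and $e^{\ell\rho^2}\le e^{p/4}$.

For the remainders we use Bernstein's inequality \cite[Theorem 2.8.2]{Ver} in its moment form. If $X_j$ are independent and centred, with subexponential norms at most $b$, then
$$
\Big\|\sum_ja_jX_j\Big\|_{L^k}\le Cb\big(\sqrt k\,\|a\|_2+k\|a\|_\infty\big)
$$
with an absolute constant. Both tails have $\|a\|_\infty\le2m^{-2s}$ and $\|a\|_1\le m^{1-2s}/(2s-1)$, so $\|a\|_2\le C_sm^{1/2-2s}$. The $(i,i')$ entry of $U_jU_j^\top$ has subexponential norm at most $C(K'_{ii}K'_{i'i'})^{1/2}$. Take $k=p+1\le m$ and sum the squared entries using Minkowski's inequality. This gives
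$$
\big(\bbE\|T-\bbE T\|^{p+1}\big)^{1/(p+1)}\le C_s\,\sigma_A^2\tr K'\,\sqrt p\;m^{1/2-2s},
$$
and the same bound for $T_\star$. Substitution in Lemma \ref{lem:taylor} completes the proof.
\end{proof}

\subsection{Bounds on the kernels}

If $G\sim\cN(0,K)$ and $k\ge1$ is an integer, then $\|\,|G|^2\|_{L^k}\le k\tr K$, by Minkowski's inequality and $(2k-1)!!\le k^k$. Suppose that $\sum_j\lambda_j=\zeta(2s)$ and $\sigma_A,\sigma_b\le R$, with $R\ge1$. Induction in \eqref{eq:kernel} then gives
\begin{equation}\label{eq:trace}
\|\tr K_d\|_{L^k}\le(CR^2)^{d+1}k^d .
\end{equation}
For lower bounds, consider the infinite model and set
$$
M_d(k)=\sigma_A^2\sum_{j\le k}j^{-2s}U_{j,d}U_{j,d}^\top\preceq K_d,\qquad
\underline\sigma=\min(\sigma_A,\sigma_b),\qquad \varrho=\max(\sigma_A,\sigma_b)/\underline\sigma .
$$

\begin{lem}\label{lem:kernel}
\begin{enumerate}
\item[(i)] For every $\mu$ and every integer $q\ge C\varrho^{n_0}$, with probability at least $1-Ce^{-q}$,
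$$
M_d(q^2)\succeq\sigma_A^{2d}\,\underline\sigma^2\,q^{-4sd-1}I\qquad(1\le d\le H).
$$
\item[(ii)] Uniformly for $\mu$ in a compact subset of $(0,\infty)^2$, we have $M_1(p)\succeq cp^{1-2s}I$ with probability at least $1-Ce^{-cp}$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{The first layer.} For $w=(a,b)\in\bbR^{n_0+1}$ let $u(w)=((a\cdot x_i+b)_+)_{i=0}^N$. These vectors span $\bbR^r$. Indeed, if the numbers $a\cdot x_i$ are distinct, then the functions $b\mapsto(a\cdot x_i+b)_+$ have distinct kinks and are linearly independent. By continuity there are disjoint balls $B_1,\dots,B_r$ such that $\sum_iu(w_i)u(w_i)^\top\succeq cI$ whenever $w_i\in B_i$.

Now $U_{j,1}=u(w_j)$ with i.i.d.\ $w_j\sim\cN(0,\operatorname{diag}(\sigma_A^2I,\sigma_b^2))$. Bounding their density from below gives
$$
\bbP(w_j\in\underline\sigma B_i)\ge c\,\underline\sigma^{n_0+1}\sigma_A^{-n_0}\sigma_b^{-1}\ge c\varrho^{-n_0}.
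$$
In case (ii), Chernoff's bound shows that, with the stated probability, each set $\underline\sigma B_i$ contains at least $cp$ of $w_1,\dots,w_p$. This proves (ii). In case (i), each set contains one of $w_1,\dots,w_{q^2}$ except with total probability $re^{-q}$. Then $M_1(q^2)\succeq c\sigma_A^2\underline\sigma^2q^{-4s}I$.

\emph{Later layers.} Let $d\ge2$ and condition on the earlier layers. Write $G_{j,d}=K_{d-1}^{1/2}\xi_j$ with standard Gaussian vectors $\xi_j$. The entries of $K_{d-1}$ are nonnegative, so Slepian's inequality \cite{Slep} gives $\bbP(G_{j,d}\in[0,\infty)^r)\ge2^{-r}$. Hence there are $c,C$ such that, for any proper subspace $W$, the event
$$
G_{j,d}\in[0,\infty)^r,\qquad|\xi_j|\le C,\qquad\operatorname{dist}(\xi_j,W)\ge c
$$
has probability at least $2^{-r-1}$.

Take $r$ disjoint blocks of $\lfloor q^2/r\rfloor$ indices up to $q^2$. In each block choose the first index at which this event occurs, with $W$ the span of the vectors already chosen. All blocks succeed except with probability $re^{-q}$. The chosen $\xi_j$ have bounded norms and a determinant bounded away from zero, so $\sum\xi_j\xi_j^\top\succeq cI$. For these indices $U_{j,d}=G_{j,d}$. Therefore $M_d(q^2)\succeq c\sigma_A^2q^{-4s}K_{d-1}$. Iterating and using $c^H\ge1/q$ proves (i).
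\end{proof}

\subsection{An upper bound at every depth}

\begin{prop}\label{prop:all}
Let $D\ge2$ and let $n$ be large. Put $q=\lfloor n^{1/\omega}\rfloor$ and $R=q^{1/(4D+4n_0)}$. There is a profile of width $n$, depending only on $(n,s,D)$, such that
$$
\|P_{\lambda,\mu}-P_{\star,\mu}\|_\TV\le Ce^{-q}\qquad\text{for all }\mu\in[1/R,R]^2 .
$$
\end{prop}
\begin{proof}
Take a $(q,m)$-profile with $m=\lceil q^{\omega-2}\rceil\ge q^2$. Its width $\ell$ is at most $C_0mq^{1/s}$. Since $1/s<2$, we have $\ell\le n$ for large $n$, and $\sqrt{\ell+q}\le Cq\sqrt m$.

Fix a function $\varphi$ of $(g(x_0),Y)$ with $|\varphi|\le1$. In \eqref{eq:kernel}, replace $\lambda^\star$ by $\lambda$ one layer at a time, from layer $H$ down to layer $1$. When layer $d$ is replaced, the later layers are already finite. Thus $F(K)=\bbE[\varphi\,|\,K_d=K]$ is an $\ell$-sample functional.

Condition on the earlier layers and the first $m$ nodes of layer $d$. These are distributed as in the infinite model. Note that $\varrho^{n_0}\le R^{2n_0}\le\sqrt q$. By \eqref{eq:trace} with $k=q$, Markov's inequality and Lemma \ref{lem:kernel}(i), outside an event of probability $Ce^{-q}$ we have
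$$
\tr K_{d-1}\le CR^{2d}q^{d-1},\qquad \sigma_b^2J+M_d(m)\succeq R^{-2d-2}q^{-4sd-1}I .
$$
The quantity raised to the power $q+1$ in Lemma \ref{lem:replace} is then at most
$$
CR^{4d+4}q^{(4s+1)d+1}m^{1-2s}\le Cq^{1-4s}\le e^{-1}.
$$
Here we used $d\le D-1$, $R^{4D}\le q$ and $m^{2s-1}\ge q^{(4s+1)D}$. Each of the $H$ replacements therefore changes $\bbE\varphi$ by at most $Ce^{-q}$.
\end{proof}

\section{Proofs of Theoretical results}\label{app:proofs}

\subsection{Proof relating to Theorem \ref{thm:sums}}\label{app:sums}

In this subsection constants depend only on $s$, and $T_k$ is the Chebyshev polynomial of degree $k$.

\begin{proof}[Proof of (i)]
Put $L=2000p$, $h=1/L$, $u_j=(m/j)^s$ and $\bar n=mh^{-1/s}$. Assume $m\ge2sL$. Let $n=\lceil C_1\bar n\rceil$, where $C_1\ge1$ is chosen below.

\emph{Step 1: the retained atoms control the deleted ones.} Let $f$ be an even polynomial of degree at most $2p$ with $f(0)=0$. Suppose $|v_j-u_j|\le h$ for $m<j\le n$. We claim that
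\begin{equation}\label{eq:key}
\Big|\sum_{j>n}f(u_j)\Big|\le\frac12\Lambda,\qquad\text{where }\Lambda=h\sum_{m<j\le n}|f'(v_j)|,
\end{equation}
and that $\Lambda=0$ only if $f=0$.

Write $f'(u)=u\psi(u)$, with $\psi$ even of degree at most $2p-2$. For $2\le k\le L-2$ let $I_k=\{j:kh<u_j\le(k+1)h\}$. This is a subset of $\{m+1,\dots,n\}$. It consists of the integers in an interval of length at least
$$
s^{-1}\bar n(k+1)^{-1-1/s}\ge mh/s\ge2 .
$$
Since $1/s<2$, it follows that $|I_k|\ge c\bar n(k-1)^{-3}$. Let $w_k$ minimize $|\psi|$ over $\{v_j:j\in I_k\}\subset[(k-1)h,(k+2)h]$. Keeping only the terms $j\in I_k$ gives
\begin{equation}\label{eq:cell}
\Lambda\ge c\,\bar nh^2(k-1)^{-2}|\psi(w_k)| .
\end{equation}

Consider the even polynomial $B(u)=T_{2p+1}(u)/((2p+1)u)$. From $|T_{2p+1}(\sin t)|=|\sin((2p+1)t)|$ we get $|B|\ge1/2$ on $[0,h]$ and $|B(w_k)|\le1000/(k-1)$. By \eqref{eq:cell}, the polynomial $R=\psi B^2$ satisfies $|R(\pm w_k)|\le C\Lambda/(\bar nh^2)$. Its degree is at most $q=6p$, and every point of $[-1,1]$ is within $4h\le1/(50q)$ of some $\pm w_k$. Lemma \ref{lem:sample} and $(1-h^2)^{9q}\ge1/2$ give
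$$
\max_{[0,h]}|\psi|\le\frac{C\Lambda}{\bar nh^2}.
$$
In particular $\Lambda=0$ forces $f=0$. For $j>n$ we have $u_j\le h$, so $|f(u_j)|\le\frac12u_j^2\max_{[0,h]}|\psi|$. Moreover,
$$
\sum_{j>n}u_j^2\le\frac{m^{2s}n^{1-2s}}{2s-1}=\frac{\bar nh^2}{2s-1}\Big(\frac{\bar n}n\Big)^{2s-1}.
$$
The left side of \eqref{eq:key} is therefore at most $CC_1^{1-2s}\Lambda$. This proves the claim for large $C_1$.

\emph{Step 2: moving the atoms.} For $v=(v_j)_{m<j\le n}$ define vectors in $\bbR^p$ by
$$
\Psi(v)=\Big(\sum_{m<j\le n}v_j^{2k}\Big)_{k=1}^p,\qquad z=\Big(\sum_{j>n}u_j^{2k}\Big)_{k=1}^p .
$$
Write $u=(u_j)_{m<j\le n}$ and suppose $\|v-u\|_\infty\le h$. For $a\in\bbR^p$, Step 1 with $f(t)=\sum_ka_kt^{2k}$ gives
$$
|a\cdot z|\le\max_{\|w\|_\infty\le h/2}a\cdot\Psi'(v)w,
$$
and the right side is positive unless $a=0$. Hence the Jacobian $\Psi'(v)$ is onto. By separation of convex sets, there is also a vector $w$ with $\|w\|_\infty\le h/2$ and $\Psi'(v)w=z$.

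Consider the set of $t\in[0,1]$ for which some $v$ satisfies
$$
\|v-u\|_\infty\le th,\qquad\Psi(v)=\Psi(u)+tz .
$$
It is compact and contains $0$. Suppose its maximum $t$ is less than $1$, and take corresponding $v$ and $w$. Then $\Psi(v+\eta w)=\Psi(v)+\eta z+\cO(\eta^2)$. Since $\Psi'(v)$ is onto, the inverse function theorem removes the error term by a correction of size $\cO(\eta^2)$. For small $\eta>0$ the total move from $v$ is at most $\eta h$, which contradicts maximality.

So $t=1$. Set $\lambda_j=m^{-2s}v_j^2$ for $m<j\le n$ and $\lambda_j=j^{-2s}$ for $j\le m$. Then \eqref{eq:match} holds, and $v_j^2\le(1+h)^2\le2$.
\end{proof}

\begin{proof}[Proof of (ii)]
Define
$$
Q(t)=\frac{1+T_p(1-2p^{2s}t)}2\prod_{j=1}^p(1-j^{2s}t),\qquad f=1-\big(1-(1-Q)^2\big)^2 .
$$
The polynomial $f$ has degree $8p$ and satisfies $f\le1$ on $\bbR$. Since $Q(0)=1$, we have $f(0)=f'(0)=0$. The absolute values of its coefficients sum to at most $p^{Cp}$.

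For $j\le p$ we have $Q(j^{-2s})=0$. For $j>p$ and $u=(p/j)^s$,
$$
0\le Q(j^{-2s})\le\cos^2(p\arcsin u).
$$
Thus $f\ge(1-Q)^2\ge0$ at every atom $j^{-2s}$. If $p^{1+1/s}\le j\le2^{1/s}p^{1+1/s}$, then $1/2\le p\arcsin u\le\pi/2$. In that range $f(j^{-2s})\ge\sin^4(1/2)>1/20$. Consequently, for small $c_0$ and large $p$,
$$
\sum_{j\ge1}f(j^{-2s})-\sum_{j=1}^nf(\lambda_j)\ge\frac{(2^{1/s}-1)p^{1+1/s}-1}{20}-n\ge1 .
$$
The left side is at most $p^{Cp}$ times the maximum in (ii).
\end{proof}

\subsection{Proof relating to Theorem \ref{thm:logn}}\label{app:logn}

\begin{proof}[Proof of (i)]
In Proposition \ref{prop:all}, the complement of $[1/R,R]^2$ has $\pi_0$-mass at most $e^{-c\log^2n}$. Integrate over $\mu$ and apply \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose a nonzero $v\in\bbR^r$ with $v_0=0$, $\sum_iv_i=0$ and $\sum_iv_ix_i=0$. Then $Jv=K_0v=0$. For a constant $a\ge1$ to be fixed, let
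$$
\Omega=[n^a,2n^a]\times[n^{a+2D},2n^{a+2D}].
$$
For each fixed $a$ we have $\pi_0(\Omega)\ge e^{-C\log^2n}$. We compare the marginal likelihoods $p_\lambda(y|\mu)$ and $p_\star(y|\mu)$ for $\mu\in\Omega$.

\emph{Step 1: the finite kernel is usually singular.} Call $K$ \emph{$\eta$-flat} if the coordinates of $G\sim\cN(0,K)$ satisfy $\operatorname{Var}(G^i-G^0)\le\eta^2\operatorname{Var}(G^0)$ for all $i$. The matrix $K_0$ is $Cn^{-2D}$-flat.

Suppose $K_{d-1}$ is $\eta$-flat, $n^2\eta<1$ and $K_{d-1}v=0$. For each $i$ we can write $G^i-G^0=\alpha_1G^0+\alpha_2G'$, where $G'$ is an independent copy of $G^0$ and $\alpha_1^2+\alpha_2^2\le\eta^2$. The ratio $G'/G^0$ is standard Cauchy, so
$$
\bbP\big(|G^i-G^0|>n^2\eta|G^0|\big)\le Cn^{-2}.
$$
With probability $1-\cO(1/n)$, all $n$ nodes of layer $d$ therefore satisfy $|G^i-G^0|\le n^2\eta|G^0|$ for every $i$. On this event each node has the same sign at all inputs, so $U_{j,d}$ is either $G_{j,d}$ or $0$. Since $v\cdot G_{j,d}=0$ almost surely, \eqref{eq:kernel} shows that $K_dv=0$ and that $K_d$ is $n^2\eta$-flat.

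As $Cn^{2H-2D}<1$, the induction runs through all hidden layers. Hence $\bbP(K_Hv=0)=1-\cO(1/n)$.

\emph{Step 2: the two likelihoods.} Since $\lambda_j\le1$, we have $\bbE\tr K_d\le r\sigma_b^2+n\sigma_A^2\,\bbE\tr K_{d-1}$. Thus $\bbE\tr K_H\le Cn^{5D-1}\sigma_A^{2D}$ on $\Omega$. Let $\hat K$ be the block of $K_H$ indexed by the training inputs. With probability at least $1/2$, it is singular and has trace at most $n^{5D}\sigma_A^{2D}$.

We have $p_\lambda(y|\mu)=\bbE\,\phi(y;\hat K+\tau^2I)$, and the exponential factor of this density lies between $e^{-|y|^2/(2\tau^2)}$ and $1$. Bounding the determinant gives
\begin{equation}\label{eq:plow}
p_\lambda(y|\mu)\ge n^{-C_2}\sigma_A^{-D(N-1)} .
\end{equation}
For the infinite model apply Lemma \ref{lem:kernel}(i) with $q=n^{2Dn_0+1}$. It gives $\hat K\succeq\sigma_A^{2D}q^{-4sH-1}I$ except with probability $Ce^{-n}$. Therefore
\begin{equation}\label{eq:pup}
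p_\star(y|\mu)\le n^{C_2}\sigma_A^{-DN}+Ce^{-n}.
\end{equation}
Both bounds hold for large $n$, uniformly for $y$ in any fixed bounded set, with $C_2$ independent of $a$. Take $a=C_2+1$. Then \eqref{eq:plow} and \eqref{eq:pup} give $p_\star/p_\lambda\to0$ and $p_\lambda\ge n^{-C}$, uniformly in $\mu\in\Omega$ and $\lambda$.

\emph{Step 3: conclusion.} Since $Z_\lambda\le(2\pi\tau^2)^{-N/2}$ and $Z_\star>0$ is fixed,
$$
\cB(\lambda)\ge\int_\Omega\Big(\frac{p_\lambda(y|\mu)}{Z_\lambda}-\frac{p_\star(y|\mu)}{Z_\star}\Big)\pi_0(d\mu)\ge cn^{-C}\pi_0(\Omega)\ge e^{-C\log^2n}.
$$
The event $\{\mu\in\Omega,\ |Y|\le1\}$ gives the same lower bound for $\cE(\lambda)$.
\end{proof}

\subsection{Proof relating to Theorem \ref{thm:shallow}}\label{app:shallow}

In this subsection and the next, all bounds are uniform over $\mu$ in the compact support of $\pi_0$. Put
$$
M_0=\sigma_b^2J+\operatorname{diag}(0,\tau^2,\dots,\tau^2).
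$$
This matrix is positive definite, so $M_0\succeq cI$. Given the hidden layers, $(g(x_0),Y)$ is centred Gaussian with covariance $M_0+\sigma_A^2\sum_j\lambda_jU_{j,H}U_{j,H}^\top$. For a measurable $\varphi$ with $|\varphi|\le1$, let $F_0(K)=\int\varphi\,d\cN(0,K)$. This is a one-sample functional.

\begin{proof}[Proof of (i)]
Let $p$ be the largest integer with $C_0^2p^{1+1/s}\le n$, and take a $(p,m)$-profile with $m=C_0p$. Condition on the first $m$ nodes, and apply Lemma \ref{lem:replace} to $F_0$ with $M=M_0+M_1(m)$ and $K'=K_0$. This gives
$$
\cE(\lambda)\le(Cp^{1-2s})^{p+1}\le e^{-cn^\kappa\log n}.
$$
Now use \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $p=\lceil(n/c_0)^\kappa\rceil$. Fix $\mu$, and let $\eta$ be the total variation distance between the two laws of $g(x_0)$. It suffices to prove $\eta\ge p^{-Cp}$.

In law, $g(x_0)=\sqrt V\xi_0$ and $g_\star(x_0)=\sqrt{V_\star}\,\xi_0$, where the $\xi_j$ are i.i.d.\ standard Gaussians and
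$$
V=\beta+a\sum_{j=1}^n\lambda_j(\xi_j)_+^2,\qquad V_\star=\sigma_b^2+a\sum_{j\ge1}j^{-2s}(\xi_j)_+^2 .
$$
Here $a=\sigma_A^2(\sigma_b^2+\sigma_A^2|x_0|^2)$, while $\beta$ and the $\lambda_j$ are arbitrary nonnegative numbers.

\emph{Step 1: from total variation to moments.} Minkowski's inequality gives, for integers $k\ge1$,
\begin{equation}\label{eq:hyper}
\|V\|_{L^k}\le(2k)^H\,\bbE V,
\end{equation}
and likewise for $V_\star$. Here $H=1$, but this step applies to any $H$ for which \eqref{eq:hyper} holds. By \eqref{eq:hyper} with $k=2$ and the Paley--Zygmund inequality, $\bbP(g(x_0)^2\ge\bbE V/2)\ge2c_1$ for some $c_1=c_1(H)>0$. We may assume $\eta\le c_1$. Then $\bbP(g_\star(x_0)^2\ge\bbE V/2)\ge c_1$, and Markov's inequality gives $\bbE V\le C$.

Couple the two outputs so that they differ with probability $\eta$. Use the Cauchy--Schwarz inequality, \eqref{eq:hyper} and the identity $\bbE g(x_0)^{2k}=(2k-1)!!\,\bbE V^k$. We obtain
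\begin{equation}\label{eq:mom}
|\bbE V^k-\bbE V_\star^k|\le\sqrt\eta\,(Ck)^{Ck},\qquad k\ge1 .
\end{equation}

\emph{Step 2: from moments to power sums.} A cumulant of order $k\le8p$ is a sum of at most $k^k$ products of moments. Each product has total order $k$ and a coefficient of modulus at most $k!$. Each moment of order $i\le8p$ is at most $p^{Ci}$. By \eqref{eq:mom}, the cumulants of $V$ and $V_\star$ up to order $8p$ therefore differ by at most $\sqrt\eta\,p^{Cp}$.

For $k\ge2$ this difference is $a^k\chi_k(\sum_j\lambda_j^k-\zeta(2sk))$, where $\chi_k$ is the $k$th cumulant of $(\xi_1)_+^2$. Expanding
$$
\log\bbE e^{t(\xi_1)_+^2}=-\frac12\log(1-2t)+\log\frac{1+\sqrt{1-2t}}2
$$
gives
$$
\chi_k=2^{k-1}(k-1)!\,\Big(1-4^{-k}\binom{2k}k\Big)\ge\frac12 .
$$
Thus $|\sum_j\lambda_j^k-\zeta(2sk)|\le\sqrt\eta\,p^{Cp}$ for $2\le k\le8p$. Theorem \ref{thm:sums}(ii) now yields $\eta\ge p^{-Cp}$.
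\end{proof}

\subsection{Proof relating to Theorem \ref{thm:deep}}\label{app:deep}

Part (i) follows from Proposition \ref{prop:all} and \eqref{eq:transfer}, because $[1/R,R]^2$ eventually contains the support of $\pi_0$.

\begin{proof}[Proof of (ii)]
Take a $(p,m)$-profile with $m=\Theta p$, where the integer $\Theta\ge C_0$ is fixed below. Let $p$ be the largest integer with $C_0\Theta p^{1+1/s}\le n$. The constants in the three steps do not depend on $\Theta$.

\emph{Step 1: the second layer.} Keep the first layer infinite and replace the second. Condition on $K_1$ and the first $m$ nodes of layer $2$. By Lemma \ref{lem:replace} for $F_0$ and \eqref{eq:trace}, the change in $\bbE\varphi$ is at most
$$
\bbE\big(C\tr K_1\,p^{1-2s}\big)^{p+1}\le(Cp^{2-2s})^{p+1}\le e^{-p}.
$$

\emph{Step 2: reduction to $2p$ samples.} It remains to compare $\bbE F(K_1)$ under the two profiles, where
$$
F(K)=\bbE F_0\Big(M_0+\sigma_A^2\sum_{j\le n}\lambda_jU_jU_j^\top\Big),\qquad U_j=(G_j)_+,
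$$
and the $G_j$ are i.i.d.\ $\cN(0,K)$. Put
$$
M=M_0+\sigma_A^2\sum_{j\le p}\lambda_jU_jU_j^\top,\qquad
W_j=\sigma_A^2U_jU_j^\top\mathbf 1\{|G_j|^2\le ep^2\},\qquad T=\sum_{j>p}\lambda_jW_j .
$$
Since $\sum_{j>p}\lambda_j=\sum_{j>p}j^{-2s}$ and $s>3/2$, we have the deterministic bound
\begin{equation}\label{eq:smalltail}
\sum_{j>p}\lambda_j\sup\|W_j\|\le Cp^{3-2s}\longrightarrow0 .
\end{equation}
Let $L_{k,M}$ be the symmetric $k$-linear form associated with the Taylor term $F_0^{[k]}$ at $M$. Polarization costs a factor at most $k^k/k!\le e^k$, so by Lemma \ref{lem:taylor} its norm is at most $2C^k$. Define
$$
\tilde F(K)=\sum_{k=0}^p\ \sum_{j_1,\dots,j_k>p}\lambda_{j_1}\cdots\lambda_{j_k}\,\bbE L_{k,M}(W_{j_1},\dots,W_{j_k}).
$$
In each expectation, the distinct indices among $j_1,\dots,j_k$ can be relabelled within $\{p+1,\dots,2p\}$. Thus $\tilde F(K)$ is the expectation of a fixed function of $G_1,\dots,G_{2p}$. By \eqref{eq:smalltail}, that function is bounded by $2\sum_k(Cp^{3-2s})^k\le3$. Hence $\tilde F/3$ is a $2p$-sample functional.

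If $\tr K\le p$, then $\|\,|G_j|^2\|_{L^p}\le p^2$, and so $\bbP(|G_j|^2>ep^2)\le e^{-p}$. By Lemma \ref{lem:taylor} and \eqref{eq:smalltail}, the Taylor remainder of $F_0(M+T)$ is at most $e^{-p}$. Therefore
$$
|F(K)-\tilde F(K)|\le(2n+1)e^{-p}\qquad\text{whenever }\tr K\le p .
$$
By \eqref{eq:trace}, $\bbP(\tr K_1>p)\le Ce^{-cp}$ under either profile. Replacing $F$ by $\tilde F$ thus costs at most $Cne^{-cp}$.

\emph{Step 3: the first layer.} Condition on its first $m$ nodes. By Lemma \ref{lem:kernel}(ii), except with probability $Ce^{-cp}$ we can apply Lemma \ref{lem:replace} to $\tilde F/3$ with $\delta=cp^{1-2s}$ and $\ell=2p$. The resulting bound is
$$
\big(Cp^{2s-1}\sqrt p\,(\Theta p)^{1/2-2s}\big)^{p+1}=(C\Theta^{1/2-2s})^{p+1}.
$$
Fix $\Theta$ so that this is at most $e^{-p}$. Since $p$ has order $n^\kappa$, the three steps and \eqref{eq:transfer} prove (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
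Define $p$ and $\eta$ as in the proof of Theorem \ref{thm:shallow}(ii), and put $\bar p=8p$. At the single input $x_0$, the recursion \eqref{eq:kernel} becomes
$$
V_0=\sigma_b^2+\sigma_A^2|x_0|^2,\qquad V_d=\sigma_b^2+\sigma_A^2V_{d-1}S_d,\qquad V=V_H,
$$
where the $S_d$ are independent copies of $S=\sum_j\lambda_j(\xi_j)_+^2$. Since $\|S\|_{L^k}\le2k\,\bbE S$, inequality \eqref{eq:hyper} holds. Step 1 of that proof gives \eqref{eq:mom} and $\bbE V\le C$. As $\bbE V\ge\sigma_A^2\sigma_b^2\,\bbE S$, we also have $\bbE S\le C$. We now recover the moments of $S$ from those of $V$.

Replace $S_d^\star$ by $S_d$ for $d=1,\dots,H$ in turn. The $d$th replacement changes the output variance from $X_d+W_dS_d^\star$ to $X_d+W_dS_d$, where
$$
W_d=\sigma_A^2V_{d-1}\prod_{e=d+1}^H\sigma_A^2S_e^\star,\qquad
X_d=\sigma_b^2\sum_{i=d}^H\ \prod_{e=i+1}^H\sigma_A^2S_e^\star .
$$
The pair $(X_d,W_d)$ is independent of $(S_d,S_d^\star)$. With $\delta_i=\bbE S^i-\bbE(S^\star)^i$, telescoping gives
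\begin{equation}\label{eq:tri}
\bbE V^k-\bbE V_\star^k=\sum_{i=1}^kw_{k,i}\delta_i,\qquad w_{k,i}=\binom ki\sum_{d=1}^H\bbE[X_d^{k-i}W_d^i].
\end{equation}

The $L^{2\bar p}$ norms of $X_d$ and $W_d$ are at most $p^C$, and $\bbE W_d^i\ge(\bbE W_d)^i\ge c^i$. For $i\le k\le\bar p$, Jensen's inequality under the law tilted by $W_d^i$, followed by the Cauchy--Schwarz inequality, gives
$$
\frac{\bbE[X_d^{k-i}W_d^i]}{\bbE W_d^i}\le\Big(\frac{\bbE[X_d^{\bar p}W_d^i]}{\bbE W_d^i}\Big)^{(k-i)/\bar p}\le p^{C(k-i)} .
$$
Hence $w_{k,i}\le\Gamma^{k-i}w_{i,i}$ for some $\Gamma=p^C$, and $w_{i,i}\ge c^i$. By \eqref{eq:mom} and \eqref{eq:tri}, the numbers $e_k=w_{k,k}|\delta_k|$ satisfy
$$
e_k\le\sqrt\eta\,p^{Cp}+\sum_{i=1}^{k-1}\Gamma^{k-i}e_i,\qquad k\le\bar p .
$$
Induction gives $e_k\le(2\Gamma)^k\sqrt\eta\,p^{Cp}$. Thus $|\delta_k|\le\sqrt\eta\,p^{Cp}$ for $k\le\bar p$, with a larger $C$. Step 2 of the proof of Theorem \ref{thm:shallow}(ii), applied to $S$ and $S^\star$, now gives $\eta\ge p^{-Cp}$.
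\end{proof}

\subsection{Proof relating to Corollary \ref{cor:cost}}\label{app:cost}

\begin{proof}
By Theorem \ref{thm:logn}(i), Proposition \ref{prop:all} and \eqref{eq:transfer}, the posterior bias is at most $\varepsilon$ at width $n=\lceil\exp(C\sqrt{\log(1/\varepsilon)})\rceil$ or $n=\lceil C\log^\omega(1/\varepsilon)\rceil$ respectively. Moreover $Z_\lambda\to Z_\star>0$.

Run PMMH with proposal $\pi_0$ and one particle drawn from \eqref{eq:prior}. This is the independence sampler for $(\theta,\mu)$ with the prior as proposal. It accepts a proposed $\theta'$ with probability at least $\cL(\theta')/\sup\cL$. Its kernel therefore dominates $Z_\lambda/\sup\cL\ge c$ times its invariant law.

The chain is thus uniformly ergodic, with constants independent of $n$. An average over $M$ steps has MSE $\cO(1/M)$ about $\pi_\lambda(\varphi)$ from any starting point. Take $M=\lceil\varepsilon^{-2}\rceil$ and note that each step costs $\cO(n^2)$.
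\end{proof}

\section{Future research directions}\label{app:future}

Our results leave the following questions open.
\begin{itemize}
\item For compactly supported hyperpriors with $D\ge4$, or with $D=3$ and $s\le3/2$, we only place the optimal exponent between $1/\omega$ and $s/(s+1)$. Does it depend on the depth?
\item Theorem \ref{thm:logn}(ii) concerns profiles, which keep the ratio of bias scale to weight scale at each node. Can general Gaussian priors beat $\exp(-C\log^2n)$?
\item The reduction to power sums uses homogeneity of the ReLU. What is the optimal rate for other activations, such as $\tanh$?
\end{itemize}

\end{document}
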